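# Gradient Domination for Risk-Sensitive LQG Control: Robust Policy Gradient from the Zero Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy gradient (PG) methods for the linear quadratic Gaussian (LQG) problem and its risk-sensitive extension, using controllers that act on the last $p$ inputs and outputs. Fallah, Toso, and Anderson proved model-free convergence for the risk-neutral cost, given a stabilizing controller, a model-dependent projector, a reachability condition, and an exact cost oracle. We prove that natural PG converges without any of these, and at every feasible risk level, that is, down to the optimal $\mathcal H_\infty$ level of the plant. The proof rests on a gradient dominance inequality that is uniform up to the boundary of the $\mathcal H_\infty$ constraint. It implies that every step, even an inexact one, ends with a fixed robustness margin. Starting from the zero gain on a possibly unstable plant, the method returns an $\epsilon$-optimal controller after $\tilde{\mathcal O}(1/\epsilon)$ noisy measurements. In the risk-neutral case this gives a guarantee for discount annealing, which was left open.

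## I. Introduction

PG methods for linear quadratic control are well understood when the state is measured. The regulator cost is gradient dominated [2], natural PG reaches accuracy $\epsilon$ from $\tilde{\mathcal O}(1/\epsilon)$ samples [3], and discount annealing removes the need for a stabilizing initial gain [4]. The risk-sensitive cost additionally enforces an $\mathcal H_\infty$ constraint. For this cost, Zhang *et al.* [5] showed that natural PG preserves the constraint and converges globally, and Cui *et al.* [6] analyzed a related policy iteration under small errors.

Less is known with noisy outputs. Over full-order dynamic controllers, the LQG cost has suboptimal stationary points [7], although Zheng and Tang [8] recently ruled out suboptimal local minima. Given a stabilizing controller, a gradient method in an infinite-dimensional Youla space converges globally [9], and PG over input-output histories reaches approximate stationary points [10]. For $\mathcal H_\infty$ output feedback, there are landscape results [11] and rates of convergence to stationarity [12]. Discount annealing has been studied for noise-free static output feedback, with a bound that depends on the largest cost of an approximate stationary point [13].

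Our starting point is Theorem 2 of Fallah *et al.* [1]. It shows that zeroth-order PG over histories of length $p$ reaches an LQG optimality gap of $\epsilon+\mathcal O(\rho^p)$ after $\tilde{\mathcal O}(\epsilon^{-2})$ exact evaluations of the ergodic cost, where $\rho$ is the decay rate of the Kalman filter. It assumes a stabilizing initial gain, closed-loop reachability, a positive lower bound on the admissible step sizes, and knowledge of a projector determined by the filter. An annealing initialization is proposed in [1] without a guarantee.

**Contributions.** Theorem 2 below strengthens that result as follows.

- **Every feasible risk level.** We prove global linear convergence for the risk-sensitive cost, of which the LQG cost is a special case. To our knowledge, this is the first global finite-sample guarantee for PG in risk-sensitive or $\mathcal H_\infty$ control from noisy outputs.
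- **No initial controller.** Annealing the discount factor and then the risk level leads from the zero gain to a near-optimal controller, with polynomial constants.
- **A uniform margin.** Each step ends at a fixed distance from the boundary of the $\mathcal H_\infty$ constraint (Theorem 1). A constant step size therefore works, and no projector or reachability condition is needed.
- **Finite noisy rollouts.** The method uses $\tilde{\mathcal O}(1/\epsilon)$ measurements, and its truncation error is $\mathcal O(\rho^{2p})$.

**Table 1.** Policy gradient guarantees in linear quadratic control.

| Work | Feedback | Risk-sensitive | Initial controller | Guarantee |
|---|---|---|---|---|
| Perdomo *et al.* [4] | state | no | none | global |
| Zhang *et al.* [5] | state | yes | required | global |
| Sadamoto and Tanaka [10] | noisy output | no | required | stationarity |
| Fallah *et al.* [1] | noisy output | no | required | conditional, given a projector |
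| **This work** | noisy output | yes | none | global, finite-sample |

**Notation.** We write $\|\cdot\|$ for Hilbert-space and operator norms, including the $\ell^2$ norm of a sequence. For a self-adjoint operator $P$, we set $P(Z):=\langle Z,PZ\rangle$. For matrices $(K_k)_{k\ge0}$, we set $\|K\|_1:=\sum_k\|K_k\|$.

## II. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $n_u$ inputs and $n_y$ outputs. The noises are independent, white, and Gaussian, with covariances $W\succeq0$ and $V\succ0$. The stage cost is $y_t^\top Qy_t+u_t^\top Ru_t$, with $Q\succeq0$ and, after scaling, $R\succeq I$.

**Assumption 1.** The pairs $(A,B)$ and $(A,W^{1/2})$ are stabilizable, and $(A,Q^{1/2}C)$ is detectable.

The last condition is the usual one under which the optimal controller is stabilizing.

Fix a risk level $\theta\ge0$. For an internally stabilizing, causal, linear time-invariant controller, let $\mathcal T$ be the closed-loop transfer matrix from the normalized noises to $(R^{1/2}u,Q^{1/2}y)$. The controller is *admissible* if its *margin* $1-\theta\|\mathcal T\|_\infty^2$ is positive. Its cost is then
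$$J_\theta:=-\frac1{2\pi\theta}\int_{-\pi}^{\pi}\log\det\big(I-\theta\,\mathcal T(e^{i\phi})^*\mathcal T(e^{i\phi})\big)\,d\phi,\qquad J_0:=\|\mathcal T\|_{\mathcal H_2}^2.\tag{2}$$
Here $J_0$ is the LQG cost of [1]. For $\theta>0$, $J_\theta$ is the risk-sensitive cost $\lim_n\frac2{\theta n}\log\mathbb E\exp\big(\frac\theta2\sum_{t<n}(y_t^\top Qy_t+u_t^\top Ru_t)\big)$ [14]. Let $J_\theta^\star$ be the infimum of $J_\theta$ over admissible controllers of any order.

### A. History Representation

Let $\tilde\Sigma$ be the steady-state prediction error covariance, and set
$$\Lambda=C\tilde\Sigma C^\top+V,\quad L=\tilde\Sigma C^\top\Lambda^{-1},\quad \tilde A=(I-LC)A,\quad\tilde B=(I-LC)B.$$
The matrix $\tilde A$ is Schur. Fix $\rho\in(0,1)$ with $\|\tilde A^k\|=\mathcal O(\rho^k)$.

With $s_t:=(u_{t-1},y_t)$, the Kalman estimate is $\hat x_t=\sum_{k\ge0}\tilde A^k[\tilde B\ \ L]s_{t-k}$. Hence
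$$y_{t+1}=CBu_t+\sum_{k\ge0}\Theta_ks_{t-k}+\Lambda^{1/2}e_{t+1},\qquad\Theta_k:=CA\tilde A^k[\tilde B\ \ L].\tag{3}$$
As in [15], each rollout starts with the filter in steady state: $x_0\sim\mathcal N(0,(I-LC)\tilde\Sigma)$ and $s_t=0$ for $t\le0$. The innovations $e_t$ are then i.i.d. $\mathcal N(0,I)$.

We take the whole history $Z_t=(s_t,s_{t-1},\dots)$ as the state, in the Hilbert space with norm $\|Z_t\|^2=\sum_k\rho^k\|s_{t-k}\|^2$. Then (3) reads
$$Z_{t+1}=\mathcal AZ_t+\mathcal Bu_t+\mathcal De_{t+1}.\tag{4}$$
The operator $\mathcal A$ shifts the history and prepends $(0,\sum_k\Theta_ks_{t-k})$. The operators $\mathcal B$ and $\mathcal D$ place $(u,CBu)$ and $(0,\Lambda^{1/2}e)$ in the first block. We also set $\mathcal CZ_t:=\operatorname{diag}(R,Q)^{1/2}s_t$.

Systems (1) and (4) give the same closed-loop spectrum of $(u,y)$. So the margin and the cost can be computed with $\mathcal T$ taken as the map from $e$ to $\mathcal CZ$.

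A *gain* is a bounded operator $KZ_t=\sum_kK_ks_{t-k}$. It has *length* $p$ if $K_k=0$ for $k\ge p$. Gains of length $p$ are the history policies of [1], with no row-space constraint. Every gain satisfies
$$\|K_k\|\le\rho^{k/2}\|K\|,\qquad\|K\|\le\sum_k\rho^{-k/2}\|K_k\|.\tag{5}$$

**Assumption 2.** The learner knows $\rho$ and a number $\kappa\ge1$ with the following properties.

(a) The quantities $n_u,n_y,\theta,\|CB\|,\|Q\|,\|R\|,\|\Lambda\|,\|\Lambda^{-1}\|$ are at most $\kappa$, and $\|\Theta_k\|\le\kappa\rho^k$.

(b) Every solution of (4), for any $u$, $e$, and $n$, satisfies
$$\sum_{t=0}^n\|Z_t\|^2\le\kappa\Big(\|Z_0\|^2+\sum_{t=0}^n\|\mathcal CZ_t\|^2+\sum_{t=1}^n\|e_t\|^2\Big).$$

(c) From every $Z_0$, with $e=0$, some input gives $\sum_t\|\mathcal CZ_t\|^2\le\kappa\|Z_0\|^2$.

(d) Some controller has margin at least $1/\kappa$.

These conditions only attach a number to the plant, and none of them refers to the state dimension.

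**Lemma 1.** Under Assumption 1, if an admissible controller exists, then (a)–(d) hold for some $\kappa$. Moreover, a gain of finite length stabilizes (1) internally if and only if $\mathcal A+\mathcal BK$ has spectral radius less than one.

*Proof.* Properties (a) and (d) hold for large $\kappa$. The estimate $\hat x_t$ is a bounded linear function of $Z_t$, and along (4),
$$\hat x_{t+1}=A\hat x_t+Bu_t+L\Lambda^{1/2}e_{t+1},\qquad y_{t+1}=C\hat x_{t+1}+(I-CL)\Lambda^{1/2}e_{t+1}.$$
A stabilizing state feedback applied to $\hat x_t$ gives (c).

For (b), choose $F$ such that $A-FQ^{1/2}C$ is Schur. Then $\hat x_t$ is the state of a stable system driven by $Q^{1/2}y$, $u$, and $e$. So $\sum_{t=1}^n\|s_t\|^2$ is at most a multiple of the right side of (b), and (b) follows from $\|Z_{t+1}\|^2=\|s_{t+1}\|^2+\rho\|Z_t\|^2$.

Finally, when $e=0$ the first display is the noiseless system (1) with state $\hat x_t$. Conversely, in the noiseless system (1), $x_t-\hat x_t$ evolves by $\tilde A$ whatever the input, and it enters (4) through $\Lambda^{1/2}e_{t+1}=CA(x_t-\hat x_t)$. Thus one closed loop decays exponentially exactly when the other does. ∎

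### B. Natural Policy Gradient for the Risk-Sensitive Problem

We use the standard link between risk sensitivity and dynamic games [14], [16]. To cover annealing as well, we treat a family of problems. Define $\gamma_0$ by $1/(2\gamma_0)=1+\kappa/(1-\sqrt\rho)$, so that $\|\gamma_0\mathcal A\|\le1/2$.

A *stage* is a pair $(\gamma,\vartheta)$ with either $\gamma\in[\gamma_0,1]$ and $\vartheta=0$, or $\gamma=1$ and $\vartheta\in[0,\theta]$. The target problem is the stage $(1,\theta)$. A *trajectory* of a stage is a square-summable solution $(Z,u,d)$ of the recursion below, and $\Phi$ is its payoff:
$$Z_{t+1}=\gamma(\mathcal AZ_t+\mathcal Bu_t)+\sqrt\vartheta\,\mathcal Dd_{t+1},\qquad\Phi:=\sum_{t\ge0}\big(\|\mathcal CZ_t\|^2-\|d_{t+1}\|^2\big).\tag{6}$$
Properties (b) and (c) hold for (6), with $e=\sqrt\vartheta d$. For $\gamma<1$, substitute $Z_t=\gamma^tZ_t'$ and $u_t=\gamma^tu'_t$, and for (b) sum by parts against the decreasing weights $\gamma^{2t}$.

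Our benchmark is $P^\star(Z_0):=\sup_d\inf_u\Phi\ge0$, where the infimum is over all trajectories with the given $Z_0$ and $d$.

For a gain $K$, let $\mathcal F=\gamma(\mathcal A+\mathcal BK)$ and $\mathcal OZ=(\mathcal C\mathcal F^jZ)_{j\ge0}$. Let $\mathcal G$ be the block lower-triangular Toeplitz operator with blocks $\mathcal C\mathcal F^j\mathcal D$. The gain is admissible for the stage if $\mathcal F$ has spectral radius less than one and the margin $1-\vartheta\|\mathcal G\|^2$ is positive. For $\gamma=1$, we have $\|\mathcal G\|=\|\mathcal T\|_\infty$.

For an admissible gain, let $P_K(Z_0):=\max_d\Phi$ under $u_t=KZ_t$. Maximizing a strongly concave quadratic gives
$$P_K=\mathcal C^*\mathcal C+\mathcal F^*\tilde P\mathcal F,\qquad\tilde P:=\mathcal O^*(I-\vartheta\mathcal G\mathcal G^*)^{-1}\mathcal O.\tag{7}$$
Here $\tilde P(Z)=\max_d\{P_K(Z+\sqrt\vartheta\mathcal Dd)-\|d\|^2\}$ is the value just before the disturbance acts. Set
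$$\Xi_K:=I-\vartheta\mathcal D^*P_K\mathcal D\succ0,\quad \mathcal L:=\sqrt\vartheta\,\Xi_K^{-1}\mathcal D^*P_K,\quad H:=\gamma^2\mathcal B^*\tilde P\mathcal B,\quad E_K:=\gamma\mathcal B^*\tilde P\mathcal F.$$
The gain $E_K$ is the natural gradient direction of [2], [5], written on histories.

Along any solution of (6), define the deviations of the two players by
$$a_t:=u_t-KZ_t,\qquad r_t:=d_{t+1}-\mathcal L(\mathcal FZ_t+\gamma\mathcal Ba_t).$$
Completing the square in $d_{t+1}$ gives
$$\|\mathcal CZ_t\|^2-\|d_{t+1}\|^2+P_K(Z_{t+1})-P_K(Z_t)=2a_t^\top E_KZ_t+a_t^\top Ha_t-r_t^\top\Xi_Kr_t.\tag{8}$$
Hence every trajectory satisfies
$$\Phi=P_K(Z_0)+\sum_t\big(2a_t^\top E_KZ_t+a_t^\top Ha_t-r_t^\top\Xi_Kr_t\big).\tag{9}$$

**Definition 1.** For $b\ge6\kappa^2$, let $\mathcal K_b$ be the set of admissible gains with $P_K\preceq bI$ and $\Xi_K\succeq I/b$.

Every admissible gain lies in some $\mathcal K_b$. The definition places no lower bound on the margin.

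Below, $c$ denotes positive constants that may change from line to line. They are bounded by polynomials in $\kappa$, $b$, $1/\rho$, and $1/(1-\rho)$, and they do not depend on the stage or on $p$.

We use Datko's argument several times. If $\sum_t\|\mathcal F^tZ\|^2\le c\|Z\|^2$ for all $Z$, then this sum contracts by the factor $1-1/c$ under $\mathcal F$, so $\|\mathcal F^t\|^2\le c(1-1/c)^t$. For $K\in\mathcal K_b$, taking $d=0$ and applying (b) verifies the hypothesis. Together with $\tilde P=P_K+\mathcal L^*\Xi_K\mathcal L$, this gives
$$\|\mathcal F^t\|\le ce^{-t/c},\qquad\|K\|,\|\mathcal O\|,\|\mathcal G\|,\|\tilde P\|,\|\mathcal L\|,\|H\|,\|E_K\|\le c.\tag{10}$$

**Lemma 2.** The following statements hold.

(i) For all $Z_0$ and $d\in\ell^2$, some trajectory has $\Phi\le3\kappa^2\|Z_0\|^2-\|d\|^2/(2\kappa)$.

(ii) $P^\star(Z)\le3\kappa^2\|Z\|^2$ and $\vartheta P^\star(\mathcal Dv)\le(1-1/\kappa)\|v\|^2$.

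(iii) At the stage $(1,\theta)$, if $K\in\mathcal K_b$ and $P_K(\mathcal Dv)\le P^\star(\mathcal Dv)+\nu\|v\|^2$ for all $v$, then $J_\theta(K)-J_\theta^\star\le bn_y\nu$.

*Proof.* (i) Add the response to $Z_0$ from (c) and the response to $d$, from rest, of the controller in (d). The second response is zero if $\vartheta=0$. Then
$$\Phi\le\big(\sqrt\kappa\|Z_0\|+\sqrt{1-1/\kappa}\,\|d\|\big)^2-\|d\|^2,$$
and Young's inequality gives the claim.

(ii) The first bound follows from (i). For the second, drive the controller in (d) from rest by $\sqrt\vartheta(v,d_1,d_2,\dots)$. Then $Z_0=\sqrt\vartheta\mathcal Dv$ and $\Phi\le(1-1/\kappa)(\|v\|^2+\|d\|^2)-\|d\|^2$.

(iii) Take any admissible controller and drive it from rest by $e_0=v$ and $e_t=\sqrt\theta d_t$ for $t\ge1$. Define the symmetric matrix $X$ by $v^\top Xv=\max_d\Phi$. Then $P^\star(\mathcal Dv)\le v^\top Xv$. For the gain $K$, this matrix is $X_K=\mathcal D^*P_K\mathcal D$, so $X_K\preceq X+\nu I$.

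We use the matrix Szegő formula [17]. Let $\mathcal W$ be a bounded, uniformly positive definite matrix function on the unit circle. Define $\Xi$ by letting $v^*\Xi v$ be the infimum of $\frac1{2\pi}\int d^*\mathcal Wd$ over $d\in\mathcal H_2$ with constant coefficient $v$. Then $\log\det\Xi=\frac1{2\pi}\int\log\det\mathcal W$.

For $\mathcal W=I-\theta\mathcal T^*\mathcal T$, we have $\Xi=I-\theta X$. The cost of the controller is therefore $\varphi(X):=-\theta^{-1}\log\det(I-\theta X)$. For $\theta=0$, it is $\varphi(X):=\operatorname{Tr}X$. Convexity of $\varphi$ gives
$$\varphi(X_K)-\varphi(X)\le\operatorname{Tr}\big(\Xi_K^{-1}(X_K-X)\big)\le bn_y\nu.\qquad∎$$

The next lemma is the main estimate. It combines two descriptions of the payoff: $\Phi$ is strongly convex in the input sequence, and (9) expresses its derivative through $E_K$.

**Lemma 3 (Comparison).** There is a constant $c_1\in[1,c]$ with the following property. For $K\in\mathcal K_b$ and any trajectory, let $\sigma^2:=\sum_t(\|E_KZ_t\|^2+\|a_t\|^2+\|r_t\|^2)$. Then
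$$P_K(Z_0)-P^\star(Z_0)\le c_1\sigma^2,\tag{11}$$
$$\|d\|^2+\sum_t\|Z_t\|^2\le c_1(\|Z_0\|^2+\sigma^2).\tag{12}$$

*Proof.* By (9) and (10), the given trajectory satisfies $|\Phi-P_K(Z_0)|\le c\sigma^2$.

Take any other trajectory with the same $Z_0$ and $d$, and let $\Phi^\circ$ be its payoff. Mark the difference of the two trajectories with primes. This difference is a trajectory with $Z_0'=0$ and $d'=0$. Both sides of (9) are quadratic forms on the space of trajectories, so
$$\Phi^\circ=\Phi+\Phi'+2\sum_t\big(a_t^\top E_KZ_t'+a_t'^\top E_KZ_t+a_t^\top Ha_t'-r_t^\top\Xi_Kr_t'\big).$$

Put $\tau^2=\sum_t\|Z_t'\|^2$. By (b), $\Phi'=\sum_t\|\mathcal CZ_t'\|^2\ge\tau^2/\kappa$. Moreover, $r_t'=-\mathcal LZ'_{t+1}$, and $\gamma u_t'$ is part of the first block of $Z'_{t+1}$. Thus $\|a'\|+\|r'\|\le c\tau$, and Cauchy–Schwarz yields
$$\Phi^\circ\ge P_K(Z_0)-c\sigma^2-c\sigma\tau+\tau^2/\kappa\ge P_K(Z_0)-c\sigma^2.\tag{13}$$
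Taking the infimum over the second trajectory proves (11).

Now apply (13) to the trajectory from Lemma 2(i). Since $P_K\succeq0$, we obtain $\|d\|^2\le c(\|Z_0\|^2+\sigma^2)$. The quantity $\sum_t\|\mathcal CZ_t\|^2=\Phi+\|d\|^2$ then obeys a bound of the same form, and (b) gives (12). ∎

If $\gamma=1$ and $Z_0=\mathcal Dv$, then $s_t=0$ for $t<0$. Young's convolution inequality then shows that every gain $\Delta$ satisfies
$$\sum_t\|\Delta Z_t\|^2\le\|\Delta\|_1^2\sum_t\|Z_t\|^2.\tag{14}$$

**Lemma 4 (Gradient Dominance).** At the stage $(1,\theta)$, every $K\in\mathcal K_b$ satisfies
$$J_\theta(K)-J_\theta^\star\le c\|E_K\|_1^2,$$
however small its margin.

*Proof.* Take the maximizing trajectory of $K$ from $Z_0=\mathcal Dv$. On it $a=0$, and (9) forces $r=0$. By (14) and (12), $\sigma^2\le c_1\|E_K\|_1^2(\|Z_0\|^2+\sigma^2)$.

If $c_1\|E_K\|_1^2\le1/2$, then (11) bounds $P_K(Z_0)-P^\star(Z_0)$ by $2c_1^2\|E_K\|_1^2\|Z_0\|^2$. Otherwise this difference is at most $b\|Z_0\|^2\le2bc_1\|E_K\|_1^2\|Z_0\|^2$. Lemma 2(iii) finishes the proof. ∎

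**Theorem 1 (Contraction and Margin).** There are constants $\eta,\mu,\bar\Delta\in[1/c,1/b]$ such that the following holds at every stage. If $K\in\mathcal K_b$ and $\|\Delta\|\le\bar\Delta$, then
$$K^+:=K-\eta(E_K+\Delta)$$
belongs to $\mathcal K_b$ and has margin at least $\mu$. Moreover, for all $Z$,
$$P_{K^+}(Z)-P^\star(Z)\le(1-\mu)\big(P_K(Z)-P^\star(Z)\big)+c\mu\|\Delta\|^2\|Z\|^2.\tag{15}$$
If $\gamma=1$ and $Z=\mathcal Dv$, then $\|\Delta\|$ can be replaced by $\|\Delta\|_1$ in (15).

*Proof.* By (10), we can fix $\eta\le1/b$ with $\eta\|H\|\le1$ on $\mathcal K_b$. Under the gain $K^+$, we have $a_t=-\eta(E_K+\Delta)Z_t$. The right side of (8) is then at most
$$\eta\big(\|\Delta Z_t\|^2-\|E_KZ_t\|^2-\|r_t\|^2\big).\tag{16}$$

*Stability.* Take $d=0$ and sum (8) up to time $n$. This gives
$$\sum_{t\le n}\|\mathcal CZ_t\|^2\le b\|Z_0\|^2+\|\Delta\|^2\sum_{t\le n}\|Z_t\|^2.$$
If $\kappa\bar\Delta^2\le1/2$, then (b) yields $\sum_t\|Z_t\|^2\le c\|Z_0\|^2$. So the closed loop of $K^+$ is exponentially stable, and every $Z_0$ and $d\in\ell^2$ generate a trajectory.

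*Payoff bound.* For such a trajectory, let $\mathcal E:=\sum_t\|\Delta Z_t\|^2$. Since $\|a_t\|^2\le2\|E_KZ_t\|^2+2\|\Delta Z_t\|^2$, we have
$$\sigma^2\le3\sum_t(\|E_KZ_t\|^2+\|r_t\|^2)+2\mathcal E.$$
By (9) and (16), it follows that $\Phi\le P_K(Z_0)-\eta\sigma^2/3+2\eta\mathcal E$. By (12), $\mathcal E\le c_1\|\Delta\|^2(\|Z_0\|^2+\sigma^2)$. Hence, if $c_1\bar\Delta^2\le1/12$,
$$\Phi\le P_K(Z_0)-\frac\eta6\sigma^2+2\eta c_1\|\Delta\|^2\|Z_0\|^2.\tag{17}$$

*Margin.* Set $\mu:=\eta/(6c_1)$. For $Z_0=0$, (17) and (12) give $\Phi\le-\mu\|d\|^2$ for all $d$. This says exactly that $K^+$ has margin at least $\mu$.

*Contraction.* Insert (11) into (17) and maximize over $d$ to obtain (15). If $\gamma=1$ and $Z_0=\mathcal Dv$, bound $\mathcal E$ by (14) instead. The required smallness of $\|\Delta\|_1$ follows from (5) after reducing $\bar\Delta$.

*Invariance.* By (15), $P_{K^+}$ lies below a convex combination of $P_K$ and $P^\star+c\bar\Delta^2\|\cdot\|^2$. For small enough $\bar\Delta$, Lemma 2(ii) shows that the latter function is at most $b\|Z\|^2$ at every $Z$, and at most $(1-1/b)\|v\|^2$ at $\sqrt\vartheta\mathcal Dv$. The same two bounds hold for $P_K$, so $K^+\in\mathcal K_b$. ∎

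**Discussion:** The cost $J_\theta$ can stay bounded as the margin tends to zero, because the singularity in (2) is integrable. Descent alone therefore gives no protection against gradient errors. The implicit regularization result of [5] shows that exact state-feedback steps remain admissible. Theorem 1 shows that one inexact step restores a fixed margin from any point of $\mathcal K_b$. Reachability plays no role, since (15) holds for each $Z$ separately.

## III. Model-Free Analysis

We now estimate $E_K$ from data, using finite histories and finite horizons. Let $\mathcal O_h$ consist of the first $h$ block rows of $\mathcal O$, let $\mathcal G_h$ be the leading $h\times h$ block submatrix of $\mathcal G$, and set
$$\tilde P_h:=\mathcal O_h^*(I-\vartheta\mathcal G_h\mathcal G_h^*)^{-1}\mathcal O_h.$$
The first claim below is an instance of approximate closure under policy improvement, in the sense of Bhandari and Russo [18].

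**Lemma 5 (Truncation).** Let $K\in\mathcal K_b$ have length $p\ge1$ and margin at least $\mu/2$. Then $\|(E_K)_k\|\le c\rho^k$ for $k\ge p$, and $\|\tilde P-\tilde P_h\|\le ce^{-h/c}$.

*Proof.* Let $Z$ have a single nonzero block $s$, at lag $k\ge p$, and let $\mathcal S$ be the shift that prepends a zero block. Both $K$ and $\mathcal C$ annihilate every $\mathcal S^jZ$. Hence
$$\mathcal F^tZ=\gamma^t\mathcal S^tZ+\sum_{j<t}\gamma^{j+1}\mathcal F^{t-1-j}f_j,$$
where $f_j$ has first block $(0,\Theta_{k+j}s)$ and is otherwise zero. By (10), $\|\mathcal O\mathcal FZ\|\le c\rho^k\|s\|$. The first claim follows from (7) and $\|(I-\vartheta\mathcal G\mathcal G^*)^{-1}\|\le2/\mu$.

Next, $\tilde P_h(Z)$ is the value of the maximization defining $\tilde P(Z)$ when it is stopped after $h$ steps. Padding disturbances with zeros shows that $\tilde P_h\preceq\tilde P$.

The infinite-horizon maximizer is $d=\sqrt\vartheta(I-\vartheta\mathcal G^*\mathcal G)^{-1}\mathcal G^*\mathcal OZ$, so $\|d\|\le c\|Z\|$. By (9), it is generated by the feedback $\mathcal L$. The states just before each disturbance therefore evolve by $\mathcal F_*:=\mathcal F(I+\sqrt\vartheta\mathcal D\mathcal L)$, and (10) gives $\sum_t\|\mathcal F_*^tZ\|^2\le c\|Z\|^2$. Using this maximizer for $h$ steps and applying Datko's argument, we find
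$$\tilde P(Z)-\tilde P_h(Z)\le\tilde P(\mathcal F_*^hZ)\le ce^{-h/c}\|Z\|^2.\qquad∎$$

**Natural gradient estimation:** Each rollout runs the true system (1) for $p+h$ steps. We apply $u_t=KZ_t+\omega_t$ for $t\le p$, with independent $\omega_t\sim\mathcal N(0,I)$, and $u_t=KZ_t$ afterwards. We record $\omega_p$ together with
$$z=(s_p,\dots,s_1),\qquad Y=(\gamma^j\mathcal CZ_{p+j})_{j=1}^h.$$
From $n_s$ independent rollouts, regress $Y$ on $(z,\omega_p)$ by least squares. Let $\hat Y_z,\hat Y_\omega$ be the coefficients, and let $\hat\Psi$ be the unbiased residual covariance. The estimate is the gain of length $p$ given by
$$\hat E:=\hat Y_\omega^\top(I-\vartheta\hat\Psi)^{-1}\hat Y_z.\tag{18}$$
If an inverse fails to exist, set $\hat E=0$.

Regressing the future on the past is familiar from subspace predictive control [19]. Here it evaluates the current policy: $2\omega_p^\top\hat Ez$ is the cross term of the fitted risk-sensitive action-value function.

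**Lemma 6 (Estimation Error).** There are constants $c_2,c_3\le c$ with the following property. Let $K$ be as in Lemma 5, let $\delta'\in(0,1/2)$, and take
$$h=\lceil c_2p\rceil,\qquad n_s=\big\lceil c_3\,p\,(p+\log(1/\delta'))\,\rho^{-2p}\big\rceil.$$
Then, with probability at least $1-\delta'$,
$$\|\hat E-E_K\|_1\le c\rho^p,\qquad\|\hat E-E_K\|\le c\rho^{p/2}.$$

*Proof.* Since the rollout starts from rest, $Z_p=(z,0,0,\dots)$. Unrolling (4) gives the exact linear model
$$Y=\mathcal O_h\mathcal FZ_p+\gamma\mathcal O_h\mathcal B\omega_p+\mathcal G_h(\gamma^ie_{p+i})_{i=1}^h=:Y_zz+Y_\omega\omega_p+\xi.$$
The noise $\xi$ is Gaussian and independent of $(z,\omega_p)$. Its covariance satisfies $\Psi\preceq\mathcal G_h\mathcal G_h^*$, with equality if $\gamma=1$. By (10), $\|Y_z\|,\|Y_\omega\|,\|\Psi\|\le c$.

Every stage has $\gamma=1$ or $\vartheta=0$. So $Y_\omega^\top(I-\vartheta\Psi)^{-1}Y_z$ consists of the first $p$ blocks of $\gamma\mathcal B^*\tilde P_h\mathcal F$. By Lemma 5 and (5), for a suitable $c_2$ it differs from $E_K$ by at most $c\rho^p$ in $\|\cdot\|_1$.

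We next bound the covariance of the regressors from below. For $0\le t<p$,
$$s_{t+1}-\sum_k\begin{bmatrix}K_k\\CBK_k+\Theta_k\end{bmatrix}s_{t-k}=\begin{bmatrix}\omega_t\\CB\omega_t+\Lambda^{1/2}e_{t+1}\end{bmatrix}.$$
The left sides form a linear function of $z$ with norm at most $c$. The right sides are independent, with covariances at least $I/c$. Hence $\operatorname{Cov}(z,\omega_p)\succeq I/c$, even if $K$ does not stabilize (1).

Let $X$ be the $n_s\times q$ design matrix, where $q\le cp$. Given $X$, the coefficient error has the law of $\Psi^{1/2}G(X^\top X)^{-1/2}$, where $G$ is a standard Gaussian matrix with at most $cp$ rows and columns. Also, $\hat\Psi$ has the law of the sample covariance of $n_s-q$ independent $\mathcal N(0,\Psi)$ vectors.

The singular values of an $n\times k$ standard Gaussian matrix with $n\ge k$ lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [20]. Apply this to $G$, to the whitened design, and to the whitened residuals. With probability at least $1-\delta'$, the errors in $\hat Y_z$, $\hat Y_\omega$, and $\hat\Psi$ then have spectral norm at most
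$$c\sqrt{(p+\log(1/\delta'))/n_s}.$$

Since $I-\vartheta\Psi\succeq\mu I/2$, a large enough $c_3$ makes the resulting error in (18) at most $\rho^p/\sqrt p$ in spectral norm. This is at most $c\rho^p$ in $\|\cdot\|_1$, which proves the first bound. For the second, (5) and Lemma 5 give
$$\|\hat E-E_K\|\le\rho^{-p/2}\,c\rho^p+c\sum_{k\ge p}\rho^{k/2}\le c\rho^{p/2}.\qquad∎$$

**Algorithm 1: Model-Free Natural PG**

*Input:* a gain $K^{(0)}$, a stage $(\gamma,\vartheta)$, a length $p$, and a confidence level $\delta$.

1. Set $N=\lceil2p\log(1/\rho)/\mu\rceil$. Take $h$ and $n_s$ from Lemma 6, with $\delta'=\delta/N$.
2. For $n=0,\dots,N-1$, compute (18) from fresh rollouts of $K^{(n)}$ and set $K^{(n+1)}=K^{(n)}-\eta\hat E$.
3. Return $K^{(N)}$.

**Algorithm 2: Discount and Risk Annealing**

*Input:* a length $p$ and a confidence level $\delta$. The constants correspond to $b=6\kappa^2$, and each call to Algorithm 1 uses confidence level $\delta/(2m+2)$.

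1. Set $K=0$.
2. For $j=0,\dots,m$, update $K$ by Algorithm 1 at the stage $(\gamma_0+j(1-\gamma_0)/m,\ 0)$, with length $p_0$.
3. For $j=1,\dots,m$, update $K$ by Algorithm 1 at the stage $(1,\ j\theta/m)$, with length $p_0$.
4. Return the output of Algorithm 1 started from $K$ at the stage $(1,\theta)$, with length $p$.

**Theorem 2 (Convergence).** Suppose Assumptions 1 and 2 hold. There are integers $p_0,m\le c$ such that the following statements hold for all $p\ge p_0$ and $\delta\in(0,1/2)$.

(i) Run Algorithm 1 at the stage $(1,\theta)$ from any $K^{(0)}\in\mathcal K_b$ of length $p$ and margin at least $\mu/2$. With probability at least $1-\delta$, every iterate $K^{(n)}$ with $1\le n\le N$ stabilizes (1) and satisfies
$$\theta\|\mathcal T_{K^{(n)}}\|_\infty^2\le1-\mu,\qquad J_\theta(K^{(n)})-J_\theta^\star\le c(1-\mu)^n+c\rho^{2p}.$$

(ii) With probability at least $1-\delta$, Algorithm 2 returns a stabilizing gain of length $p$ with margin at least $\mu$ and $J_\theta(K)-J_\theta^\star\le c\rho^{2p}$.

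In particular, for $\epsilon\in(0,1/2)$, an $\epsilon$-optimal admissible controller is learned from the zero gain, with $p\le c\log(1/\epsilon)$, in at most
$$\frac c\epsilon\,\log^3\!\Big(\frac1\epsilon\Big)\log\!\Big(\frac1{\epsilon\delta}\Big)$$
time steps of (1).

*Proof.* Consider one call to Algorithm 1, at any stage, from a gain in $\mathcal K_b$ of length $p$ and margin at least $\mu/2$. Choose $p_0$ so that the bound $c\rho^{p_0/2}$ of Lemma 6 is at most $\bar\Delta$.

We argue by induction, conditioning on the earlier rollouts. Lemma 6 supplies the hypothesis of Theorem 1, and Theorem 1 supplies the hypothesis of Lemma 6 at the next iterate. By a union bound, all $N$ steps succeed with probability at least $1-\delta$. Unrolling (15) gives
$$P_{K^{(n)}}(Z)-P^\star(Z)\le\big(b(1-\mu)^n+c\rho^p\big)\|Z\|^2.\tag{19}$$
For $\gamma=1$ and $Z=\mathcal Dv$, the version of (15) with $\|\Delta\|_1$ replaces $\rho^p$ by $\rho^{2p}$. Lemmas 1 and 2(iii) now prove (i). Note also that $(1-\mu)^N\le\rho^{2p}$.

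For (ii), it suffices to show that each call starts from a gain in $\mathcal K_b$ with margin at least $\mu/2$, both measured at the stage of that call. At the first stage, $K=0$ gives $\|\mathcal F\|\le1/2$, $P_K\preceq\frac43\kappa I$, $\Xi_K=I$, and margin one.

Suppose a call in step 2 or 3 has returned $K$. At that stage $K$ has margin at least $\mu$, and (19) with Lemma 2(ii) gives
$$P_K\preceq(3\kappa^2+c\rho^{p_0})I,\qquad\Xi_K\succeq(1/\kappa-c\rho^{p_0})I.\tag{20}$$
Passing to the next stage changes $\mathcal F$ and $\vartheta$ by at most $c/m$.

Let $\mathcal U$ be the unit delay on square-summable sequences of histories. By (10), $\|(I-\mathcal U\mathcal F)^{-1}\|\le c$. For large $m$, a Neumann series shows that this inverse still exists at the new stage and changes by at most $c/m$. So the new closed loop is stable, and $\mathcal O$ and $\mathcal G$ change by at most $c/m$.

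Consequently, for large $m$, the margin remains at least $\mu/2$. By (7), $P_K$ and $\Xi_K$ then change by at most $c/m$. Since $b=6\kappa^2$, the bounds (20) place $K$ in $\mathcal K_b$ at the new stage once $\rho^{p_0}$ and $1/m$ are below some $1/c$. We take the least integers $p_0$ and $m$ that meet all these requirements, so that $\rho^{-p_0}\le c$. A union bound over the $2m+2$ calls proves (ii).

Finally, a call with length $p$ uses
$$Nn_s(p+h)\le c\,p^3\big(p+\log(1/\delta)\big)\rho^{-2p}$$
time steps. Take the least $p\ge p_0$ for which the gap in (ii) is at most $\epsilon$. Then $\rho^{-2p}\le c/\epsilon$ and $p\le c\log(1/\epsilon)$, which gives the stated count. ∎

**Discussion:** At $\theta=0$, Theorem 2 concerns the same cost as Theorem 2 of [1]. It needs no stabilizing controller, projector, reachability condition, or hypothesis on the step sizes, and the truncation error drops from $\rho^p$ to $\rho^{2p}$. If a stabilizing controller is available, part (i) applies with a suitable $b$, and every rollout is stable.

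The algorithm and the access model differ from those of [1]. We use natural gradients computed from measured inputs and outputs, whereas [1] uses Euclidean gradients computed from exact ergodic costs. The order $1/\epsilon$ agrees, up to logarithms, with the lower bound for learning LQG controllers from offline data [15]. Model-based certainty equivalence also attains that order at $\theta=0$ [15], [21].

**Remark 1 ($\mathcal H_\infty$ synthesis).** Let $\ell_\star$ be the infimum of $\|\mathcal T\|_\infty$ over stabilizing controllers. Given any $\ell>\ell_\star$, take $\theta=\ell^{-2}$. Steps 1–3 of Algorithm 2 then find a controller with $\|\mathcal T\|_\infty<\ell$ in $c\log(1/\delta)$ time steps. The closeness of $\ell$ to $\ell_\star$ enters only through Assumption 2(d), so this count is polynomial in $(1-\ell_\star/\ell)^{-1}$.

**Remark 2 (Cost of starting from zero).** During step 2 of Algorithm 2, the true closed loop may be unstable. The length of these rollouts does not depend on $\epsilon$, but their signals can be large. Theorem 2 bounds the number of measurements and not the cost incurred while collecting them.

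## IV. Conclusions and Future Work

We proved that natural PG over input-output histories solves the risk-sensitive LQG problem at every feasible risk level, from the zero gain and from finite noisy rollouts. One comparison inequality gives both gradient dominance and a uniform robustness margin. The margin in turn controls history truncation, estimation error, and annealing.

The method needs the bounds $\kappa$ and $\rho$, a feasible risk level, and resets with the filter in steady state. Removing these requirements remains open. So do the extensions to costs on unmeasured states and to learning from scalar cost observations alone.
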